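# How smooth must a continuous dictionary be? Exact prediction rates for off-the-grid learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butucea, Delmas, Dutfoy and Hardy proved that an ℓ¹-penalized off-the-grid estimator predicts a sparse mixture at a nearly parametric rate when the dictionary is of class $C^3$ and certificates exist. Their bound depends neither on the amplitudes nor on the number $K$ of features allowed. We determine how far the smoothness can be lowered. The bound holds for every Hölder exponent $\gamma>2$, in any dimension and with a single certificate. At $\gamma=2$ the worst case loses exactly an iterated logarithm of the signal-to-noise ratio. For $1<\gamma<2$ it loses a power of this ratio, which we compute for every tuning parameter and as a function of $K$. The ReLU dictionary is a worst case for $\gamma=3/2$. In white noise of variance $1/T$, a wide two-layer ReLU network with optimally tuned weight decay learns a linear function on $\mathbb R^{d+1}$ with squared error of exact order $T^{-(4d+12)/(5d+12)}$, while a network with two neurons achieves $\log(T)/T$.

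## 1. Introduction

### 1.1. Model and method

Let $H$ be a separable Hilbert space, $(\Theta,\mathfrak d)$ a compact metric space, and $\phi:\Theta\to H$ a continuous dictionary with $\|\phi(\theta)\|=1$. For a signed measure $\mu$ on $\Theta$, we write $\Phi\mu=\int\phi\,d\mu$ and denote its total variation by $\|\mu\|$. We observe
$$y=f^\star+w,\qquad f^\star=\Phi\mu^\star,\qquad \mu^\star=\sum_{k=1}^s\beta_k^\star\delta_{\theta_k^\star}.$$
The $\beta_k^\star$ are non-zero, and $\mathcal Q^\star=\{\theta_1^\star,\dots,\theta_s^\star\}$ has $s$ elements.

**Assumption 1.1 (Admissible noise).** The noise is a centered Gaussian process $(w(f),f\in H)$, linear in $f$, with $\operatorname{Var}w(f)\le\varepsilon^2\|f\|^2$. It is called *white* if equality holds for all $f$.

Let $X(\theta)=w(\phi(\theta))$. This process has a continuous version under the assumptions of Section 3. For $K\ge s$, let $\mathcal M_K$ be the set of measures supported on at most $K$ points. The set $\mathcal M_\infty$ contains all finite signed measures. Given $\kappa>0$, we study
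$$\hat\mu\in\operatorname*{argmin}_{\mu\in\mathcal M_K}\ \tfrac12\|\Phi\mu\|^2-\int\big(\langle f^\star,\phi\rangle+X\big)\,d\mu+\kappa\|\mu\|,\qquad \hat R=\|\Phi\hat\mu-f^\star\|.\tag{1}$$
If $w\in H$, the criterion equals $\frac12\|y-\Phi\mu\|^2+\kappa\|\mu\|$ up to an additive constant. Thus (1) is the estimator of [7] for finite $K$, with $\varepsilon^2=\sigma^2\Delta_T$ in the notation used there. For $K=\infty$ it is the Beurling Lasso [14].

Almost surely $X$ is a uniform limit of functions $\langle z,\phi\rangle$ with $z\in H$, so the criterion is coercive and minimizers exist. Our statements apply to all minimizers. We write
$$\lambda=\kappa/\varepsilon,$$
and we let $A\ge2$ be a bound on the signal-to-noise ratio, meaning that $\|\mu^\star\|\le s\varepsilon A$.

### 1.2. Example: ridge features

Let $H$ be the $L^2$ space of the standard Gaussian measure on $\mathbb R^{d+1}$, and let $\Theta$ be the unit sphere $\mathbb S^d$. For $\gamma\in(1,2)$, set
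$$\phi(\theta)(x)=c_\gamma\big(\theta\cdot x+|\theta\cdot x|^{\gamma-1/2}\big),\tag{2}$$
where $c_\gamma$ normalizes the features. We shall consider the linear signal given by two antipodal features:
$$\mu^\star=\varepsilon A\,(\delta_e-\delta_{-e}),\qquad e=(1,0,\dots,0).\tag{3}$$
For $\gamma=3/2$ we have $\phi(\theta)(x)=\sqrt2\,(\theta\cdot x)_+$. Problem (1) then amounts to training a two-layer ReLU network of width $K$, without biases, with weight decay [19].

### 1.3. Previous work

The certificates of Candès and Fernandez-Granda [10] give fast prediction rates for complex exponentials [25, 6]. Stability with respect to noise of small norm is known for more general smooth dictionaries [16, 23].

Butucea, Delmas, Dutfoy and Hardy [7, Theorem 2.1] obtain $\hat R^2\le Cs\kappa^2$ for $C^3$ dictionaries on an interval, with $\kappa$ of order $\varepsilon$ up to a logarithm. They use two families of certificates, and they point out that the bound is free of $K$. Their subsequent papers treat several signals [8] and translated features [9]. These results leave open whether smoothness is needed once certificates exist.

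For finite dictionaries, the Lasso can be polynomially suboptimal whatever the tuning [13, 26, 22]. A polynomial loss at simple signals also occurs in two-dimensional total variation denoising [11]. For ReLU networks, worst-case rates over norm balls are given in [21]. Certificates are used in [2] for noiseless orthogonal teachers and in [15] for a fixed sample with small noise. We know of no earlier smoothness threshold for (1), nor of an exact polynomial rate at a two-neuron target.

Our proofs borrow three ideas. Denoising errors are bounded through the distance from the noise to a subdifferential in [20]. Small ball estimates are combined with Gaussian isoperimetry in [17]. Lower bounds are deduced from the optimal value of the criterion in [12, 3].

### 1.4. Contributions

Suppose that $\phi$ has Hölder regularity $\gamma$, that $\Theta$ has dimension $d$ and bounded size, and that a certificate exists. For fixed sparsity, large $K$ and the best tuning, we obtain the following bounds.

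| Regularity | Bound on $\hat R^2/\varepsilon^2$ | Optimality |
|---|---|---|
| $\gamma>2$ | $1$ | parametric rate |
| $\gamma=2$ | $\log\log A$ | attained with one feature |
| $1<\gamma<2$ | $A^{\frac{2d(2-\gamma)}{4\gamma+d(4-\gamma)}}$ | attained by (2)–(3) |

The reason for the threshold is the following. A certificate guarantees a penalty of order $\kappa\rho^2$ per unit of mass placed at distance $\rho$ from $\mathcal Q^\star$. Within that distance, the dictionary may offer $(\rho/r)^d$ nearly orthogonal directions of length $r^\gamma$. When $\gamma<2$, this length can exceed $\rho^2$ with $r\ll\rho$, and the estimator fits the noise in many directions.

Our lower bounds concern the estimator (1) and are not minimax bounds. They hold for all $\kappa>0$ on a single event, so they cover every data-driven or oracle tuning.

## 2. Main results

The letters $c,C$ denote positive constants depending only on $d$, $\gamma$ and the constant $L$ of Section 3. The symbol $\asymp$ means equality up to such constants. Define
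$$\Psi(k,N)=k\log(1+N/k),\qquad \Psi(\infty,N)=N.$$
This is the order of the squared error made by fitting the best $k$ out of $N$ coordinates of pure noise. The function $\Psi$ is increasing in both variables and homogeneous of degree one. For $a\ge1$ and $b\ge0$,
$$\tfrac12(k\wedge N)\le\Psi(k,N)\le N,\qquad \Psi\Big(k,\,aN\big(\tfrac{N}{k\wedge N}\big)^b\Big)\le a(1+b)\Psi(k,N).\tag{4}$$
The last inequality follows from concavity in $N$ and from $1+t^{1+b}\le(1+t)^{1+b}$. For $\gamma<2$, set
$$N_\lambda=\big(A^{2-\gamma}\lambda^{-\gamma}\big)^{\frac{d}{2\gamma+d(2-\gamma)}}\vee\lambda^{-d/\gamma},\qquad N_*=A^{\frac{2d(2-\gamma)}{4\gamma+d(4-\gamma)}}.$$
Then $1\le N_*\le A$, and $N_\lambda=N_*$ at $\lambda=\sqrt{N_*}$.

**Theorem 2.1.** *Let $\gamma>1$ and $s\le K\le\infty$. Assume the following.*

1. ***Admissible noise:*** *Assumption 1.1 holds.*
2. ***Size of the parameter set:*** *$\Theta$ has dimension $d$ and is covered by $n$ unit balls (Assumption 3.1).*
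3. ***Regularity of the dictionary:*** *$\phi$ has regularity $\gamma$ (Assumption 3.2).*
4. ***Existence of a certificate:*** *Assumption 3.3 holds.*

*There are constants $c,C,C_1$ such that, for $\lambda\ge C_1\sqrt{\log(2+n/s)}$ and $\tau>1$, with probability at least $1-1/\tau$,*
$$\hat R^2\le C\varepsilon^2(s\,\mathcal E_\lambda+\log\tau),\qquad \mathcal E_\lambda=1+\lambda^2+\begin{cases}0&\text{if }\gamma>2,\\ \mathrm e^{-c\lambda^2}\log A&\text{if }\gamma=2,\\ \Psi(K/s,N_\lambda)&\text{if }\gamma<2.\end{cases}$$
*If $\gamma<2$ and every point of $\Theta$ is within distance $1$ of $\mathcal Q^\star$, the bound holds for every $\lambda>0$.*

**Remark 2.2 (Comparison with the smooth case).** The assumptions of [7, Theorem 2.1] imply ours with $d=1$ and $\gamma=3$. Theorem 2.1 extends its prediction bound to all $\gamma>2$ and all $d$, without derivative certificates. It also replaces $\log n$ by $\log(2+n/s)$ in the squared error, as [4] does for the Lasso.

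The next result shows that the additional term for $\gamma<2$ is exact.

**Theorem 2.3.** *Let $d\ge1$ and $1<\gamma<2$. The model (2)–(3) satisfies Assumptions 3.1–3.3 with $L$ depending only on $d$ and $\gamma$. Suppose that the noise is white, $A\ge C$ and $d+5\le K\le\infty$. With probability at least $1-A^{-c}$, simultaneously for all $\lambda>0$,*
$$\hat R^2\asymp\varepsilon^2\Big((\lambda\wedge A)^2+\Psi(K,N_\lambda)\Big).\tag{5}$$
*On the same event,*
$$\inf_{\lambda>0}\hat R^2\asymp\varepsilon^2\,\Psi(K,N_*).\tag{6}$$

**Remark 2.4 (The role of $K$).** For bounded $K$, the error (6) is of order $\varepsilon^2\log A$. It then grows almost linearly with $K$ until it reaches $\varepsilon^2N_*$. Thus the polynomial loss comes from allowing too many features, which is harmless for smooth dictionaries.

**Remark 2.5 (Larger sparsity and noise in $H$).** For even $s$, place $s/2$ copies of the model in orthogonal spaces, with the spheres at mutual distance $2$. When $K=\infty$, problem (1) splits into $s/2$ copies and the squared errors add up. The factor $s$ in Theorem 2.1 is therefore also optimal in expectation.

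For $\lambda$ bounded away from zero, the proof of Theorem 2.3 uses whiteness only on a finite-dimensional subspace. Hence (5) also holds in that range for a suitably truncated white noise, which belongs to $H$ as required in [7].

At $\gamma=2$, with $n$ bounded and $A$ large, Theorem 2.1 with $\lambda^2=C\log\log A$ gives an error of order $s\varepsilon^2\log\log A$. This cannot be improved.

**Theorem 2.6.** *For every large $A$, there is a $C^\infty$ dictionary on $[-1,1]$, with values in a finite-dimensional space, having the following properties for $\mu^\star=\varepsilon A\delta_0$.*

1. *Its first two derivatives are bounded by a universal constant. Assumptions 3.1–3.3 hold with $d=1$, $\gamma=2$ and a universal $L$.*
2. *In white noise, with probability tending to $1$ as $A\to\infty$,*
$$\hat R^2\ge c\,\varepsilon^2\log\log A\qquad\text{for all }\kappa>0\text{ and all }K\ge3.$$

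**Outline of the paper.** Section 3 gives the assumptions. Section 4 develops the ridge model and its consequence for ReLU networks. Appendix A proves Theorem 2.1, and Appendix B proves Theorems 2.3 and 2.6. Appendix C contains auxiliary lemmas.

## 3. Dictionary of features and certificates

Fix $L\ge1$, and let $\mathcal B(\theta,r)$ denote a closed ball of $\Theta$.

**Assumption 3.1 (Dimension).** The set $\Theta$ is covered by $n$ balls of radius $1$. For $0<r\le r'\le1$, each ball of radius $r'$ is covered by at most $L(r'/r)^d$ balls of radius $r$.

**Assumption 3.2 (Regularity $\gamma$).** The map $\phi$ is $L$-Lipschitz. For each $\theta_0$, there is a subspace $V(\theta_0)\subset H$ of dimension at most $L$, containing $\phi(\theta_0)$, such that
$$\operatorname{dist}\big(\phi(\theta)-\phi(\theta'),V(\theta_0)\big)\le Lr^{\gamma-1}\mathfrak d(\theta,\theta')\qquad\text{for }r\le1,\quad\theta,\theta'\in\mathcal B(\theta_0,r).$$

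By Taylor's formula, this holds for a dictionary of Hölder class $C^\gamma$ on a compact convex set or a sphere. One takes for $V(\theta_0)$ the span of the derivatives of order less than $\gamma$ at $\theta_0$. In the setting of [7], take for $\mathfrak d$ the Riemannian distance and differentiate in arc length.

Set $\mathfrak d^\star(\theta)=1\wedge\mathfrak d(\theta,\mathcal Q^\star)$.

**Assumption 3.3 (Certificate).** There is $p\in H$ with $\|p\|\le L\sqrt s$ such that
$$\langle p,\phi(\theta_k^\star)\rangle=\operatorname{sign}\beta_k^\star\quad\text{for all }k,\qquad|\langle p,\phi(\theta)\rangle|\le1-\mathfrak d^\star(\theta)^2/L\quad\text{on }\Theta.$$

This follows from [7, Assumption 6.1], used for a single sign pattern.

## 4. Ridge features

Dividing $y$, $\mu$ and $\kappa$ by $\varepsilon$, we take $\varepsilon=1$ from now on, except in Corollary 4.3.

### 4.1. Regularity of the dictionary

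Let $\mathfrak d$ be $2/\pi$ times the angle. Then Assumption 3.1 holds, and every point is within distance $1$ of $\{e,-e\}$. Put $a=\gamma-\frac12$ and write
$$\phi(\theta)=\Lambda\theta+\xi(\theta),\qquad(\Lambda v)(x)=c_\gamma\,v\cdot x,\qquad\xi(\theta)(x)=c_\gamma|\theta\cdot x|^a.$$
The map $\Lambda$ is linear and $\xi$ is even.

By Nabeya's formula [18], $\langle\xi(\theta),\xi(\theta')\rangle$ is a positive multiple of ${}_2F_1(-\frac a2,-\frac a2;\frac12;(\theta\cdot\theta')^2)$. The connection formula [1, 15.3.6] then gives
$$\langle\xi(\theta),\xi(\theta')\rangle=F_0(U)+U^\gamma F_1(U),\qquad U=1-(\theta\cdot\theta')^2<1.$$
Here $F_0$ and $F_1$ are analytic on $(-1,1)$, and $F_1(0)$ is a positive multiple of $\Gamma(-\gamma)/\Gamma(-a/2)^2>0$.

We use the chart $\theta(\zeta)=(\sqrt{1-|\zeta|^2},\zeta)$ for $|\zeta|\le1/4$, and regard $\xi$ as a function of $\zeta$. The kernel becomes $k=k_0+k_1$, where $k_0=F_0(U)$ is smooth and $k_1=U^\gamma F_1(U)$. The function $U=|\theta-\theta'|^2(1-|\theta-\theta'|^2/4)$ is smooth and comparable to $|\zeta-\zeta'|^2$, and its gradient is $O(|\zeta-\zeta'|)$. By the chain rule, every derivative of order $j$ satisfies
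$$|\partial^jk_1(\zeta,\zeta')|\le C_j|\zeta-\zeta'|^{2\gamma-j}.\tag{7}$$
Thus $k$ is $C^2$, and so $\xi$ is $C^1$. With $k^{(i)}=\partial_{\zeta_i}\partial_{\zeta_i'}k$, we have
$$\|\partial_i\xi(\zeta)-\partial_i\xi(\zeta')\|^2=k^{(i)}(\zeta,\zeta)-2k^{(i)}(\zeta,\zeta')+k^{(i)}(\zeta',\zeta')\le C|\zeta-\zeta'|^{2\gamma-2}.$$
Indeed, $k_0$ contributes $O(|\zeta-\zeta'|^2)$, and (7) controls $k_1$. By rotation invariance, $\phi$ is of class $C^\gamma$ on the sphere, so Assumption 3.2 holds.

### 4.2. Existence of certificates

The function $p(x)=e\cdot x/c_\gamma$ satisfies $\langle p,\phi(\theta)\rangle=e\cdot\theta$. Since $|e\cdot\theta|=\cos(\pi\mathfrak d^\star(\theta)/2)\le1-\mathfrak d^\star(\theta)^2$, Assumption 3.3 holds.

For $d=1$, all the certificates required in [7] exist. Write $\theta=(\cos t,\sin t)$ with $t\in[-\pi/2,3\pi/2]$. The Riemannian distance is then a multiple of $|t-t'|$. For a symmetric matrix $Q$, pairing $\phi(\theta)$ with $x^\top Qx-\operatorname{tr}Q$ gives a fixed positive multiple of $\theta^\top Q\theta$. Hence $\pm\cos t$ and $\pm\cos^2t$ are interpolating certificates for the four sign patterns. Suitable multiples of $\pm\sin t$ and $\pm\sin t\cos t$ are derivative certificates.

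### 4.3. Perturbations of the signal

The rough part $\xi$ cancels in $f^\star=2A\Lambda e$. This allows us to add rough perturbations of either sign at only a quadratic cost in total variation. Let $\mathcal C_\rho=\{\theta\in\mathbb S^d:|\theta-e|\le\rho\}$.

**Lemma 4.1.** *Let $\rho\le1$, and let $\nu\in\mathcal M_m$ be supported in $\mathcal C_\rho$, with $m$ finite. Assume that $\|\nu\|\le A$ or that $\rho=1$. Then some $\mu\in\mathcal M_{m+2}$ satisfies*
$$\Phi\mu=f^\star+\int\xi\,d\nu,\qquad\|\mu\|\le\|\mu^\star\|+2\rho^2\|\nu\|.$$

*Proof.* Write $\nu=\sum_jb_j\delta_{\theta_j}$ and $v=2Ae-\sum_j|b_j|\theta_j$. We have
$$b_j\,\phi(\operatorname{sign}(b_j)\theta_j)=|b_j|\Lambda\theta_j+b_j\xi(\theta_j),\qquad\Lambda v=\tfrac{|v|}2\Big(\phi\big(\tfrac v{|v|}\big)-\phi\big(-\tfrac v{|v|}\big)\Big),$$
where the second term is omitted if $v=0$. Adding these identities gives a measure $\mu$ with the required image and $\|\mu\|\le\|\nu\|+|v|$.

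If $\rho=1$, use $|v|\le2A+\|\nu\|$. If $\|\nu\|\le A$, use $e\cdot\theta_j\ge1-\rho^2/2$ to obtain
$$|v|^2\le(2A-\|\nu\|)^2+2A\rho^2\|\nu\|\le\big(2A-\|\nu\|+\rho^2\|\nu\|\big)^2.\qquad\square$$

The next lemma, proved in Appendix C.3, provides many nearly orthogonal perturbations.

**Lemma 4.2.** *For every $\rho\in(0,1]$ and integer $N\ge1$, there are $\nu_1,\dots,\nu_N\in\mathcal M_{d+3}$, supported in $\mathcal C_\rho$, such that*
$$\|\nu_i\|\le C\big(N^{1/d}/\rho\big)^\gamma$$
*and the Gram matrix of the vectors $g_i=\int\xi\,d\nu_i$ has its eigenvalues in $[1/2,2]$.*

### 4.4. Prediction error

**Corollary 4.3.** *Observe $f^\star(x)=e\cdot x$ in white noise with $\varepsilon^2=1/T$, and use the ReLU dictionary. For large $T$, each statement below holds with probability at least $1-T^{-c}$.*

1. *If $K\ge T^{d/(5d+12)}$, then $\inf_{\kappa>0}\hat R^2\asymp T^{-(4d+12)/(5d+12)}$.*
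2. *If $K=\infty$ and $\kappa=T^{-1/2}$, then $\hat R^2\asymp T^{-(d+12)/(2d+12)}$.*
3. *If $K=2$ and $\kappa=T^{-1/2}$, then $\hat R^2\le C\log(T)/T$.*

*Proof.* Take $\gamma=3/2$ and $A=\sqrt{T/2}$. Apply (6), (5), and Theorem 2.1 with $\tau=T$, respectively. $\square$

For $d=1$ the best rate of a wide network is $T^{-16/17}$. As $d$ grows, the exponents in the first two statements tend to $4/5$ and $1/2$.

## Appendix A. Proof of Theorem 2.1

For a measure $\mu$, write $h=\Phi\mu-f^\star$. Its *gain* is the amount by which it lowers the criterion compared with $\mu^\star$:
$$\mathcal G_\lambda(\mu)=\int X\,d(\mu-\mu^\star)-\tfrac12\|h\|^2-\lambda(\|\mu\|-\|\mu^\star\|).$$
The estimator maximizes the gain over $\mathcal M_K$.

For $\gamma<2$, define $\rho_\lambda\in(0,1]$ by the first relation below:
$$N_\lambda=\big(\lambda\rho_\lambda^{2-\gamma}\big)^{-d/\gamma},\qquad\lambda A\rho_\lambda^2\le N_\lambda,\quad\text{with equality if }\rho_\lambda<1.\tag{8}$$
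The second relation follows from the definition of $N_\lambda$, since
$$(\lambda A\rho_\lambda^2/N_\lambda)^{2-\gamma}=A^{2-\gamma}\lambda^{-\gamma}N_\lambda^{-(2\gamma+d(2-\gamma))/d}.$$

We prove a statement that will also serve for the lower bound.

**Proposition A.1.** *Under the conditions of Theorem 2.1, let $\alpha\in(0,1]$. With probability at least $1-1/\tau$, for all $\mu\in\mathcal M_K$ and $\lambda'\in[\lambda,2\lambda]$,*
$$\mathcal G_{\lambda'}(\mu)+\tfrac12\|h\|^2\le C_\alpha\sqrt{s\mathcal E_\lambda+\log\tau}\;\|h\|+\alpha s\mathcal E_\lambda.$$

Theorem 2.1 follows by taking $\alpha=1$, because $\mathcal G_\lambda(\hat\mu)\ge\mathcal G_\lambda(\mu^\star)=0$.

*Proof.* **Step 1: a deterministic inequality.** Let $\rho\in[0,1]$. Suppose that $z\in H$ satisfies
$$X=\langle z,\phi\rangle\ \text{ on }\mathcal Q^\star,\qquad|X-\langle z,\phi\rangle|\le\frac{\lambda}{2L}(\mathfrak d^\star\vee\rho)^2\ \text{ on the support of }\mu.\tag{9}$$
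The certificate gives
$$D:=\|\mu\|-\|\mu^\star\|-\langle p,h\rangle=\|\mu\|-\int\langle p,\phi\rangle\,d\mu\ge\frac1L\int(\mathfrak d^\star)^2\,d|\mu|.$$
By (9), we therefore have
$$\int X\,d(\mu-\mu^\star)\le\langle z,h\rangle+\frac{\lambda'}2D+\frac{\lambda'\rho^2}2\big(\|\mu^\star\|+\langle p,h\rangle+D\big).$$
Subtract $\lambda'(\|\mu\|-\|\mu^\star\|)=\lambda'(\langle p,h\rangle+D)$. The coefficient of $D$ becomes non-positive, and we obtain
$$\mathcal G_{\lambda'}(\mu)+\tfrac12\|h\|^2\le\big(\|z\|+2\lambda L\sqrt s\big)\|h\|+s\lambda A\rho^2.\tag{10}$$

**Step 2: covering the parameter set.** We shall obtain $z$ from Lemma C.2. Let $V$ be a finite-dimensional subspace containing every $V(\theta_k^\star)$, and set $\psi=(I-P_V)\phi$, where $P_V$ is the orthogonal projection.

We cover $\Theta$ by pieces, each with a tolerance compatible with (9). The *failure probability* of a piece is the probability that the supremum of $|w(\psi)|$ on it exceeds its tolerance. Let $t_0\ge4$ be the constant of Lemma C.1.

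*Support points.* Each point of $\mathcal Q^\star$ has tolerance $0$ and failure probability $0$.

*Far pieces.* Intersect the $n$ unit balls with $\{\mathfrak d(\cdot,\mathcal Q^\star)>1\}$, and use the tolerance $\lambda/(2L)$. For $C_1$ large, Lemma C.1 with $m=L$ shows that the failure probabilities sum to at most $n\mathrm e^{-\lambda^2/(32L^4)}\le s$. These pieces are absent in the case where all $\lambda>0$ are allowed.

*Shells.* For $k\le s$ and integers $j\ge0$ with $2^{-j}\ge\rho$, consider
$$\{\theta\in\mathcal B(\theta_k^\star,2^{-j}):\ \mathfrak d^\star(\theta)\vee\rho\ge2^{-j-1}\}.$$
These sets cover the rest of $\Theta$. Give them the tolerance
$$\frac{\lambda4^{-j}}{8L}=L2^{-j\gamma}t_j,\qquad\text{where }t_j=\frac{\lambda\,2^{-j(2-\gamma)}}{8L^2}.$$
If $t_j\ge t_0$, Assumption 3.2 and Lemma C.1 with $m=L2^{-j\gamma}$ bound the failure probability by $\mathrm e^{-t_j^2/8}$. For $\gamma\ne2$, the sequence $(t_j)$ is geometric and these bounds sum to at most $Cs$. For $\gamma=2$, they sum to at most $s(1+\log_2(1/\rho))\mathrm e^{-c\lambda^2}$.

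*Cells.* For $C_1$ large, the case $t_j<t_0$ occurs only when $\gamma<2$. We then cut the shell into at most $L(t_0/t_j)^{d/\gamma}$ cells, each contained in a ball of radius $r_j=2^{-j}(t_j/t_0)^{1/\gamma}$. The cells keep the tolerance of the shell, which equals $Lr_j^\gamma t_0$. If $V$ contains $V(\theta_0)$ for the center $\theta_0$ of the ball, the failure probability of the cell is at most $\mathrm e^{-2}$. Summing a geometric series, the total number $M$ of cells satisfies
$$M\le Cs\,(\lambda\rho^{2-\gamma})^{-d/\gamma}.\tag{11}$$
Each of the individual failure probabilities bounded above is less than $1/2$.

**Step 3: the case $\gamma\ge2$.** There are no cells. Take $V=\sum_kV(\theta_k^\star)$, with $\rho=0$ if $\gamma>2$ and $\rho^2=\alpha/A$ if $\gamma=2$. With probability at least $1-1/\tau$, Lemma C.2 provides $z$ satisfying (9) for every $\mu$, with $\|z\|^2\le C_\alpha(s\mathcal E_\lambda+\log\tau)$. Since $s\lambda A\rho^2\le\alpha s\mathcal E_\lambda$, the result follows from (10).

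**Step 4: the case $\gamma<2$.** Put $k=K/s$ and
$$\rho^2=\frac\alpha2\,\rho_\lambda^2\,\frac{k\wedge N_\lambda}{N_\lambda}.$$
By (8) and (4), we have $s\lambda A\rho^2\le\alpha s\Psi(k,N_\lambda)$. By (11), (8) and (4),
$$M\le C_\alpha sN_\lambda\Big(\frac{N_\lambda}{k\wedge N_\lambda}\Big)^{\frac{d(2-\gamma)}{2\gamma}},\qquad\Psi(K,M)\le C_\alpha s\,\Psi(k,N_\lambda).$$

For each set $S$ of $K\wedge M$ cells, let $V_S$ be spanned by the spaces $V(\cdot)$ at the points of $\mathcal Q^\star$ and at the centers of these cells. Apply Lemma C.2 to $V_S$, using the support points, the far pieces, the uncut shells and the cells of $S$. Both $\dim V_S$ and the sum of the failure probabilities are at most $C(s+K\wedge M)$.

There are $\binom{M}{K\wedge M}\le\exp(3\Psi(K,M))$ choices of $S$. By a union bound, with probability at least $1-1/\tau$, each $S$ admits a vector $z_S$ that meets the corresponding tolerances and satisfies
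$$\|z_S\|^2\le C\big(s+\Psi(K,M)+\log\tau\big).$$
The support of any $\mu\in\mathcal M_K$ is covered by the pieces used for some $S$. Then $z_S$ satisfies (9), and (10) concludes the proof. $\square$

## Appendix B. Proofs of Theorems 2.3 and 2.6

Let $W=\sup_\Theta|X|$. The following lemma handles large tuning parameters.

**Lemma B.1.** *We have $\hat R\ge\min(\|f^\star\|,\lambda-W)$. If $\lambda\ge W$, then $\hat R\le\|f^\star\|$.*

*Proof.* Let $\hat h=\Phi\hat\mu-f^\star$. The set $\mathcal M_K$ is a cone. Differentiating the criterion along $t\hat\mu$ at $t=1$ gives
$$\lambda\|\hat\mu\|=\int X\,d\hat\mu-\langle\hat h,\Phi\hat\mu\rangle\le(W+\hat R)\|\hat\mu\|.$$
So either $\hat\mu=0$ or $\hat R\ge\lambda-W$. If $\lambda\ge W$, the same identity gives $\langle\hat h,\hat h+f^\star\rangle\le0$, whence $\hat R\le\|f^\star\|$. $\square$

### B.1. Proof of Theorem 2.3

The assumptions were checked in Section 4. In this proof $\lambda$ ranges over $2^{\mathbb Z}$, and the actual tuning parameter is $\lambda'\in[\lambda,2\lambda]$. Replacing $\lambda'$ by $\lambda$ changes the right side of (5) by a bounded factor. Set
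$$\Psi_\lambda=\Psi(K,N_\lambda),\qquad E_\lambda=\lambda^2\vee\Psi_\lambda,\qquad\ell=\log(1+N_*).$$
For $\lambda\le\sqrt{N_*}$, we have $\Psi_\lambda\ge\log(1+N_\lambda)$ and $N_\lambda\ge N_*(N_*/\lambda^2)^c$. It follows that $E_\lambda\ge\ell$ for all $\lambda$. It also follows that, for each $b>0$,
$$\sum_{\lambda\in2^{\mathbb Z}}\mathrm e^{-bE_\lambda}\le C_bN_*^{-b}.\tag{12}$$

**Step 1: a measure with large gain.** Suppose that $\lambda^2<\Psi_\lambda$. Then $\lambda^2<N_\lambda$, so $N_\lambda\ge N_*$ is large. For a constant $c_1\in(0,1)$ chosen below, put
$$N=\lfloor c_1N_\lambda\rfloor,\qquad m=\Big\lfloor\frac{K-2}{d+3}\Big\rfloor\wedge\Big\lfloor\frac N2\Big\rfloor\ge1.$$
Take $\nu_i$ and $g_i$ from Lemma 4.2 with $\rho=\rho_\lambda$. Form $m$ disjoint groups of $\lfloor N/m\rfloor$ indices. In each group select the index maximizing $w(g_i)$, and call $I$ the set of selected indices.

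The $g_i$ are at mutual distance at least $1$. By Sudakov's inequality, each group maximum has mean at least $2u$, where $u=c_0\sqrt{\log(N/m)}$ and $c_0\le1$ is universal. The sum of these maxima is a $\sqrt{2m}$-Lipschitz function of the noise. Hence, with probability at least $1-\mathrm e^{-mu^2/4}$,
$$\sum_{i\in I}w(g_i)\ge mu.\tag{13}$$

Let $\nu=\frac u2\sum_{i\in I}\nu_i$. Lemma 4.2 and (8) give $\lambda\rho_\lambda^2\|\nu\|\le Cc_1^{\gamma/d}mu$. Since $u\ge c_0\sqrt{\log2}$, we can fix $c_1$ so that
$$\lambda\rho_\lambda^2\|\nu\|\le mu^2/32.$$
Also $mu^2\le N_\lambda$. If $\rho_\lambda<1$, the equality in (8) therefore gives $\|\nu\|\le A$. Thus Lemma 4.1 applies in all cases. It provides $\mu\in\mathcal M_K$ with
$$h=\frac u2\sum_{i\in I}g_i,\qquad\lambda'(\|\mu\|-\|\mu^\star\|)\le4\lambda\rho_\lambda^2\|\nu\|\le\frac{mu^2}8.$$
On the event (13), we obtain
$$\mathcal G_{\lambda'}(\hat\mu)\ge\mathcal G_{\lambda'}(\mu)\ge\frac{mu^2}2-\frac{mu^2}4-\frac{mu^2}8=\frac{mu^2}8\ge c_2\Psi_\lambda\tag{14}$$
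for a constant $c_2\in(0,1]$. The last inequality uses $m\asymp K\wedge N$, $N/m\ge2$ and $N\asymp N_\lambda$.

**Step 2: a common event.** We require the following:

- the event (13), for every dyadic $\lambda$ with $\lambda^2<\Psi_\lambda$;
- the event of Proposition A.1, for every dyadic $\lambda$, with $\alpha=c_2/12$ and $\log\tau=E_\lambda$;
- the inequality $W\le\sqrt\ell/2$.

By (12) and Lemma C.1, all of these hold with probability at least $1-A^{-c}$ for large $A$. Note that $s\mathcal E_\lambda\le6E_\lambda$.

**Step 3: proof of (5).** Proposition A.1 gives $\hat R^2\le CE_\lambda$. When $\lambda\ge A$, Lemma B.1 also gives $\hat R\le\|f^\star\|\le2A$. This proves the upper bound.

For the lower bound, suppose first that $\lambda^2<\Psi_\lambda$. Combining (14) with Proposition A.1 gives
$$c_2\Psi_\lambda\le C\sqrt{\Psi_\lambda}\,\hat R+\tfrac12c_2\Psi_\lambda,$$
so $\hat R^2\ge c\Psi_\lambda$, as required.

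Suppose now that $\lambda^2\ge\Psi_\lambda$. Then $\lambda\ge\sqrt\ell\ge2W$. Since $\|f^\star\|=2c_\gamma A$, Lemma B.1 gives $\hat R\ge c(\lambda\wedge A)$. Moreover $\Psi_\lambda\le(\lambda\wedge A)^2$, because $\Psi_\lambda\le N_*\le A^2$ when $\lambda\ge A$. This completes the proof of (5).

**Step 4: proof of (6).** Let $\lambda>0$ be arbitrary. If $\lambda^2\le N_*$, then $\Psi_\lambda\ge\Psi(K,N_*)$. Otherwise $(\lambda\wedge A)^2\ge N_*\ge\Psi(K,N_*)$. Conversely, the choice $\lambda^2=K\wedge N_*$ gives $N_\lambda\le N_*(N_*/\lambda^2)^C$. By (4), both terms of (5) are then at most $C\Psi(K,N_*)$. $\square$

### B.2. Proof of Theorem 2.6

Let $N=\lfloor\frac12\log A\rfloor$, and let $\mathsf a,\mathsf b,\mathsf e_1,\dots,\mathsf e_N$ be an orthonormal basis of $H=\mathbb R^{N+2}$. Fix a smooth function $\chi$ supported in $[3/4,5/4]$ with $\chi(1)=1$. Set
$$\varphi(\theta)=\mathsf a+\theta\,\mathsf b+\sum_{i=1}^N4^{-i}\chi(2^i|\theta|)\,\mathsf e_i,\qquad\phi=\varphi/\|\varphi\|.$$
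The terms of the sum have disjoint supports and $\|\varphi\|\ge1$. So the first two derivatives of $\phi$ are bounded independently of $N$. The vector $p=\mathsf a$ is a certificate, since $\phi(0)=\mathsf a$ and
$$0<\langle\mathsf a,\phi(\theta)\rangle\le(1+\theta^2)^{-1/2}\le1-\theta^2/4.$$
This proves the first statement.

Put $u=\frac12\sqrt{\log N}$. A standard normal variable exceeds $u$ with probability $N^{-1/8+o(1)}$. With probability tending to $1$, the following therefore hold:

- at least $N^{3/4}$ indices satisfy $w(\mathsf e_i)\ge u$;
- every squared coordinate of $w$ is at most $3\log N$, and $\|w\|^2\le2N$;
- $W\le u/4$, by Lemma C.1.

If $\lambda>u/2$, Lemma B.1 gives $\hat R\ge u/4$.

Suppose that $\lambda\le u/2$. Choose a set $I$ of $m=\lfloor\frac{K-1}2\rfloor\wedge\lfloor N^{3/4}\rfloor$ indices with $w(\mathsf e_i)\ge u$, and define
$$\mu=A\delta_0+\frac u2\sum_{i\in I}4^i\Big(\|\varphi(2^{-i})\|\,\frac{\delta_{2^{-i}}+\delta_{-2^{-i}}}2-\delta_0\Big)\in\mathcal M_K.$$
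Then $h=\frac u2\sum_{i\in I}\mathsf e_i$. The mass at $0$ is non-negative, because $u4^N\le A$ for large $A$. Since $\|\varphi(2^{-i})\|\le1+4^{-i}$, we get $\|\mu\|\le A+mu/2$. Hence
$$\mathcal G_\lambda(\hat\mu)\ge\mathcal G_\lambda(\mu)\ge\frac{mu^2}2-\frac{mu^2}8-\frac{mu^2}4=\frac{mu^2}8.$$

On the other hand, $\hat h=\Phi\hat\mu-f^\star$ has at most $K+2$ non-zero coordinates, and $\|\hat\mu\|-A\ge\langle\mathsf a,\hat h\rangle\ge-\hat R$. Therefore
$$\mathcal G_\lambda(\hat\mu)\le w(\hat h)+\lambda\hat R\le C\sqrt{(Ku^2)\wedge N}\;\hat R.$$
If $m=\lfloor\frac{K-1}2\rfloor$, then $m\ge K/4$ and $\hat R\ge cu\sqrt K$. If $m=\lfloor N^{3/4}\rfloor$, then $\hat R\ge cu^2N^{1/4}$. In every case $\hat R^2\ge cu^2\ge c'\log\log A$. $\square$

## Appendix C. Auxiliary lemmas

### C.1. Gaussian inequalities

Let $w$ be a centered Gaussian vector with covariance at most the identity. We use the following results. The first three are in [5, Chapters 5 and 13], and the last is due to Royen [24].

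- **Concentration.** If $F$ is $m$-Lipschitz, then $\mathbb P(\pm(F(w)-\mathbb EF(w))\ge mt)\le\mathrm e^{-t^2/2}$ for $t\ge0$.
- **Dudley's inequality.** We have $\mathbb E\sup_{f\in E}\langle w,f\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(E,u)}\,du$, where $\mathcal N(E,u)$ is the covering number at radius $u$.
- **Sudakov's inequality.** If $w$ is standard and $f_1,\dots,f_N$ are at mutual distance at least $1$, then $\mathbb E\max_i\langle w,f_i\rangle\ge c\sqrt{\log N}$.
- **Correlation inequality.** For closed symmetric convex sets $E_i$, we have $\mathbb P(w\in\bigcap_iE_i)\ge\prod_i\mathbb P(w\in E_i)$.

The bounds on suprema extend to continuous processes by approximation with finite sets.

**Lemma C.1.** *Under Assumptions 1.1 and 3.1, there is $t_0\ge4$, depending only on $d$ and $L$, with the following property. If $r\le1$ and $\psi:\mathcal B(\theta_0,r)\to H$ is bounded by $m$ and $(m/r)$-Lipschitz, then*
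$$\mathbb P\Big(\sup_{\mathcal B(\theta_0,r)}|w(\psi)|>mt\Big)\le\mathrm e^{-t^2/8}\qquad\text{for }t\ge t_0.$$

*Proof.* For $u\le m$, the images of $\psi$ and $-\psi$ are covered by $2L(2m/u)^d$ balls of radius $u$. Dudley's inequality bounds the mean of the supremum by $mt_0/2$ for a suitable $t_0$. The supremum is $m$-Lipschitz in the noise, so concentration gives the result. $\square$

### C.2. Correcting the noise

**Lemma C.2.** *Let $V\subset H$ be finite-dimensional and $\psi=(I-P_V)\phi$. Let $(B_i)$ be a countable family of subsets of $\Theta$ with tolerances $b_i\ge0$. Assume that*
$$\pi_i=\mathbb P\big(\sup\nolimits_{B_i}|w(\psi)|>b_i\big)\le\tfrac12,\qquad\Sigma=\sum_i\pi_i<\infty.$$
*With probability at least $1-1/\tau$, there is $z\in H$ such that $|X-\langle z,\phi\rangle|\le b_i$ on each $B_i$ and*
$$\|z\|\le\sqrt{\dim V}+2\sqrt\Sigma+3\sqrt{\log\tau}.$$

*Proof.* Assume first that there are finitely many $B_i$, all finite. We may then work in a finite-dimensional subspace, where $w$ is a Gaussian vector. Let
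$$E=\{u:\ |\langle u,\psi\rangle|\le b_i\text{ on }B_i\text{ for all }i\}.$$
The correlation inequality and the lower-tail concentration of $\operatorname{dist}(w,E)$ give
$$\mathrm e^{-2\Sigma}\le\prod_i(1-\pi_i)\le\mathbb P(w\in E)\le\exp\Big(-\tfrac12\big(\mathbb E\operatorname{dist}(w,E)\big)^2\Big).$$
Thus $\mathbb E\operatorname{dist}(w,E)\le2\sqrt\Sigma$.

Let $u$ be the projection of $w$ on $E$, and put $z=w-(I-P_V)u$. Then $X-\langle z,\phi\rangle=\langle u,\psi\rangle$ meets the tolerances, and
$$\|z\|\le\|P_Vw\|+\operatorname{dist}(w,E).$$
The right side is $2$-Lipschitz in $w$ and has mean at most $\sqrt{\dim V}+2\sqrt\Sigma$. Concentration proves the claim.

In general, use increasing finite families of constraints that exhaust a dense subset of each $B_i$. The events that a suitable $z$ exists decrease, so their intersection has probability at least $1-1/\tau$. On this intersection, take a weak limit point of the vectors $z$ and use the continuity of $X$ and $\phi$. $\square$

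### C.3. Proof of Lemma 4.2

We use the chart of Section 4.1. Let $q=d+2$, let $a_j=(-1)^j\binom qj$, and fix a unit vector $v\in\mathbb R^d$. For small $r>0$, consider the finite differences
$$G_\zeta=\sum_{j=0}^qa_j\,\xi(\zeta+jrv).$$

*Norms.* The smooth kernel $k_0$ contributes $O(r^{2q})$ to $\|G_\zeta\|^2$. At the pair $(\zeta+jrv,\zeta+j'rv)$ we have $U=\omega^2r^2(j-j')^2(1+O(r))$, where $\omega=|\partial_v\theta(\zeta)|\in[1,2]$. Hence, uniformly in $\zeta$,
$$\|G_\zeta\|^2=r^{2\gamma}\big(F_1(0)\,\omega^{2\gamma}S+O(r)\big),\qquad S=\sum_{j,j'}a_ja_{j'}|j-j'|^{2\gamma}.$$
For $1<\gamma<2$, scaling shows that $|x|^{2\gamma}$ is a fixed positive multiple of
$$\int_0^\infty\big(\cos(tx)-1+t^2x^2/2\big)\,t^{-1-2\gamma}\,dt.$$
Since $\sum_ja_j=\sum_jja_j=0$, the polynomial terms cancel in $S$. So $S$ is a positive multiple of $\int_0^\infty|1-\mathrm e^{\mathrm it}|^{2q}t^{-1-2\gamma}dt>0$. We conclude that $\|G_\zeta\|\asymp r^\gamma$ for $r\le c$.

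*Correlations.* The scalar product $\langle G_\zeta,G_{\zeta'}\rangle$ is a finite difference of $k$ of total order $2q$. If $|\zeta-\zeta'|\ge2qr$, then (7) gives
$$|\langle G_\zeta,G_{\zeta'}\rangle|\le Cr^{2q}|\zeta-\zeta'|^{2\gamma-2q}.$$
Take distinct points $\zeta_i$ in the lattice $Dr\mathbb Z^d$, with $D\ge2q$, and set $g_i=G_{\zeta_i}/\|G_{\zeta_i}\|$. Since $2q-2\gamma>d$,
$$\sum_{i'\ne i}|\langle g_i,g_{i'}\rangle|\le CD^{2\gamma-2q}\le\tfrac12$$
for a large enough constant $D$. The eigenvalues of the Gram matrix then lie in $[1/2,3/2]$.

Finally, take $r=c\rho N^{-1/d}$ with $c$ small. One can choose $N$ such lattice points so that every $\zeta_i+jrv$ lies in the chart and is mapped into $\mathcal C_\rho$. Each $g_i$ is the integral of $\xi$ against a measure with $q+1=d+3$ atoms and total variation $2^q/\|G_{\zeta_i}\|\le Cr^{-\gamma}$. $\square$
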